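\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The longest edge of the optimal random Euclidean tour}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the tour through $n$ uniform random points that minimises the sum of $p$--th powers of its edge lengths also minimises the longest edge. For all $d\ge2$ and $p>1$ we find the sharp asymptotics of its longest edge. This exceeds the bottleneck value by an explicit factor, which equals one exactly when $p$ is at least a critical exponent $p_c>d$. On the torus, for $p>\max\{p_c,d+1\}$, we prove a Gumbel law and show that the optimal tour is exactly a bottleneck tour with an explicit limiting probability strictly between $0$ and $1$. For $d=2$ and $p=4$ this probability is $3\sqrt3/(2\pi)$.
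\end{abstract}

\maketitle

\section{Introduction and overview}

Take $n$ i.i.d.\ uniform points in $D$, where $D$ is the unit cube or the flat unit torus of dimension $d\ge2$. Fix $p>1$ and let $\tau$ be a Hamiltonian cycle minimising $\sum_{e\in\tau}|e|^p$. We compare three lengths:
\begin{itemize}[leftmargin=2.5em]
\item $L_n$, the length of the longest edge of $\tau$;
\item $H_n$, the \emph{bottleneck value}, which is the minimum over all tours of the length of the longest edge;
\item $M_n$, the largest distance from a sample point to its second nearest neighbour.
\end{itemize}
Clearly $M_n\le H_n\le L_n$.

D'Achille, Mattesini and Trevisan \cite{DMT} derive concentration of the optimal cost from the bound $L_n\le n^{-p/(d(p+d))+o(1)}$. They also ask whether a $p$--optimiser has $q$--cost of optimal order for each $q>p$. We take the exponent $q=\infty$ and ask for more than the order: \emph{how much does the $p$--optimal tour lose on the bottleneck problem, and when does it lose nothing?}

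\subsection{Main results and proof strategy (informal)}
Write $\omega$ for the volume of the unit ball, and set
\begin{equation}\label{eq:v}
U(r,s)=B(0,r)\cup B(e_1,s),\qquad
v_p=\frac1\omega\min\big\{|U(r,s)|:\ r,s\ge0,\ r^p+s^p=1\big\}.
\end{equation}
Theorem~\ref{thm:constant} determines the asymptotics of $L_n$ and gives
\[
L_n/H_n\longrightarrow v_p^{-1/d}\quad\text{in probability}.
\]
The limit tends to $2^{1-1/d}$ as $p\downarrow1$. It is larger than one below a critical exponent $p_c\in(d,1.71d)$ and equal to one from $p_c$ on. For squared edge lengths in the unit square, for instance,
\[
\frac{nL_n^2}{\log n}\to\frac4{3\pi+2},\qquad\text{whereas}\qquad \frac{nH_n^2}{\log n}\to\frac1\pi .
\]

Above $p_c$ one might expect $L_n=H_n$ with high probability. Theorem~\ref{thm:law} shows that on the torus this fails for every finite $p>\max\{p_c,d+1\}$. Instead,
\begin{equation}\label{eq:theta}
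\PP(L_n=H_n)\longrightarrow\frac1{\Theta_p},\qquad
\Theta_p=d\int_0^1\frac{\xi^{d-1}\,\mathrm d\xi}{1-(1-\xi)^{p-1}}\in(1,\infty),
\end{equation}
and $L_n$ obeys the Gumbel law of $H_n$ shifted by $\log\Theta_p$. There are two main ingredients.

\paragraph{(A) \emph{An edge-to-volume inequality.}}
A sequence of $2$--opt moves carries the free end of a Hamiltonian path through populated regions at negligible cost. A long edge therefore requires a nearly empty region that obstructs all such sequences. We prove a sharp isoperimetric inequality: among all obstructions, a union of two balls has least volume. Below $p_c$, two balls are cheaper than one.

\paragraph{(B) \emph{Blocked points.}}
Above $p_c$ the obstruction is a single ball around an isolated point $a$. Usually $a$ is joined to its two nearest neighbours $y$ and $z$. Sometimes, however, $z$ is also the best second tour neighbour for $y$, and the three points cannot form a triangle. If $y$ has more to lose than $a$, then $a$ must use a longer edge. Such points occur at the same rate as the most isolated points, up to the factor $\Theta_p-1$. We show that nothing else contributes.

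\subsection{Related literature and context}
Penrose found the limit laws for the longest edge of the minimal spanning tree \cite{Pen97} and for $M_n$ \cite{Pen99}. Together with his work, the hitting time theorem of Balogh, Bollob\'as, Krivelevich, M\"uller and Walters \cite{BBKMW} shows that $H_n=M_n$ with high probability in the cube; see also \cite{MPW}. These results construct some tour with short edges, and give no upper bound on the edges of an optimal tour. For the latter, the closest work we know is \cite{DMT}. For bipartite matching on the torus, with $d\ge3$ and $p\ge2$, Goldman, Koch and Trevisan \cite{GKT} bound the displacement at the interparticle scale up to logarithmic factors. We know of no earlier sharp constant or limit law for $L_n$.

Several of our tools are borrowed. Converting swap optimality into a bound on single edges is the approach of \cite{DMT}. Path rotations go back to Lin and Kernighan \cite{LK} and P\'osa \cite{Posa}. Lemma~\ref{lem:short} is a packing argument of the kind used in \cite{CKT}. The chain costs below are those of Euclidean first-passage percolation \cite{HN}. The division into full and sparse cells is used as in \cite{BBKMW}, and the Poisson approximation follows the scheme of \cite{Pen97}.

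\subsection{Extensions and open problems}
We do not treat $p=1$, where moving a free end over a given distance is no longer negligible. The limit law is proved only on the torus and only for $p>\max\{p_c,d+1\}$. The exponent $d+1$ enters because we bound the cost of moving a free end over a distance $\ell$ by roughly $\ell$, and need this to be $o(\ell^{p-d})$. Whether \eqref{eq:theta} holds for every $p>p_c$ remains open.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:constant} establishes the sharp constant, and Section~\ref{sec:law} the limit law.

\section{The sharp constant}\label{sec:constant}

Balls $B(x,r)$ are open, and ``whp'' means with probability tending to one. Constants $c$, $C$ and those implicit in $\lesssim$ depend on $d$, $p$ and parameters that have been fixed. All arguments apply to any choice of optimal tour. Put $\gamma=1$ for the torus and $\gamma=2^{d-1}/d$ for the cube.

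\begin{theorem}[\textsc{Sharp constant}]\label{thm:constant}
Let $d\ge2$ and $p>1$. In probability,
\[
\frac{n\omega L_n^d}{\log n}\to\frac\gamma{v_p},\qquad \frac{L_n}{H_n}\to v_p^{-1/d}.
\]
There is $p_c\in(d,1.71d)$ such that $v_p<1$ for $p<p_c$ and $v_p=1$ for $p\ge p_c$. For $p\le d$, the minimum in \eqref{eq:v} is attained at $r=s=2^{-1/p}$.
\end{theorem}

\emph{In all proofs we rescale $D$ to have volume $n$}, keeping the notation $L_n,H_n,M_n$. Let $\pi:\R^d\to D$ be the covering map of the torus, or the folding map generated by reflections in the faces of the cube. It is $1$--Lipschitz, and each edge lifts to a segment of the same length.

\subsection{Rotations and chains}
The \emph{gain} $G(P)$ of a Hamiltonian path $P=(y_0,\dots,y_{n-1})$ is the $p$--cost of $\tau$ minus that of $P$. By optimality, $G(P)\le|y_0-y_{n-1}|^p$. For $m\ge1$, \emph{rotating at $y_m$} produces the path $P'=(y_{m-1},\dots,y_0,y_m,\dots,y_{n-1})$, and
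\begin{equation}\label{eq:rot}
G(P')=G(P)-|y_0-y_m|^p+|y_{m-1}-y_m|^p .
\end{equation}
Let $K=5^d+6$. A point $z\in\R^d$ is \emph{$\sigma$--supported} if at least $K$ sample points lie within distance $\sigma$ of $\pi z$.

\begin{lemma}[Short edges]\label{lem:short}
If $z$ is $\sigma$--supported, at least six edges of $\tau$ have both ends within distance $5\sigma$ of $\pi z$.
\end{lemma}

\begin{proof}
Orient $\tau$ and write $x^+$ for the successor of $x$. If the claim fails, more than $5^d$ points within distance $\sigma$ of $\pi z$ have outgoing edges of length at least $4\sigma$. Two of them, $x$ and $y$, have edge vectors $u,u'$ whose unit directions are within distance $1/2$. Say $|u|\ge|u'|$. Then $|u-u'|\le|u|-|u'|/2\le|u|-2\sigma$. Hence $|x^+-y^+|\le|u|$ and $|x-y|<|u'|$. This contradicts the $2$--opt inequality $|u|^p+|u'|^p\le|x-y|^p+|x^+-y^+|^p$.
\end{proof}

\begin{lemma}[Chain inequality]\label{lem:chain}
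Let $P$ be a Hamiltonian path that omits at most five edges of $\tau$, and let $z_0,z_{m+1}$ be lifts of its ends. If $z_1,\dots,z_m$ are $\sigma$--supported, then
\[
G(P)\le\sum_{i=0}^m\big(|z_{i+1}-z_i|+10\sigma\big)^p .
\]
In particular, if $z_0$ and $z_{m+1}$ are joined by a curve of $\sigma$--supported points with length at most $\Lambda$, where $\Lambda\ge\sigma$, then $G(P)\lesssim\Lambda\sigma^{p-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:short}, $P$ has an edge $f_i$ within distance $5\sigma$ of $\pi z_i$. Whenever $f_i=f_j$ with $i<j$, discard $f_{i+1},\dots,f_j$, until the remaining edges are distinct. Rotate at the end of the first remaining edge that comes later on $P$. This deletes that edge, makes its other end the starting point, and preserves the other chosen edges. Repeat with each remaining edge in turn, and finally close the path into a tour. The inserted edges have lengths at most $|z_{i+1}-z_i|+10\sigma$ for distinct indices $i$. The resulting tour costs at least as much as $\tau$, which proves the inequality. For the last claim, take points at spacing $\sigma$ along the curve.
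\end{proof}

\subsection{The edge-to-volume inequality}

\begin{lemma}[The critical exponent]\label{lem:pc}
There is $p_c\in(d,1.71d)$ such that $v_p<1$ for $p<p_c$ and $v_p=1$ for $p\ge p_c$. If $p>p_c$, $r^p+s^p=1$ and $r,s>0$, then $|U(r,s)|>\omega$.
\end{lemma}

\begin{proof}
The function $p\mapsto v_p$ is continuous, nondecreasing and at most one. Taking $r=s=2^{-1/d}$ gives overlapping balls, so $v_d<1$.

Suppose $r\ge s$ and put $\theta=s^p\le1/2$. Half of $B(e_1,s)$ lies outside $B(0,r)$, so
\[
|U(r,s)|/\omega\ge(1-\theta)^{d/p}+\tfrac12\theta^{d/p}.
\]
For $p\ge d/\log_2(3/2)$ the right side is concave in $\theta$ and is at least one at $\theta=0$ and at $\theta=1/2$. Thus $v_p=1$ for such $p$, and $1/\log_2(3/2)<1.71$.

For the last claim, shrink $r$ and $s$ by a common factor until $r^{p_c}+s^{p_c}=1$. The volume decreases strictly and is still at least $\omega$.
\end{proof}

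\begin{proposition}[Two balls are the least obstruction]\label{prop:iso}
Let $F\subset\R^d$ be closed and contain points $a,b$ with $|a-b|=1$. Suppose that $\sum_i|z_{i+1}-z_i|^p\ge1$ for every finite sequence in $F$ from $a$ to $b$. Then $V=\R^d\setminus F$ satisfies $|V|\ge\omega v_p$. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item if $p\le d$, then $|V|\ge|U(2^{-1/p},2^{-1/p})|$;
\item if $p>p_c$ and $|V|\le\omega$, then $V\subset B(a,1)$ or $V\subset B(b,1)$.
\end{enumerate}
\end{proposition}

When $r^p+s^p=1$, the set $F=U(r,s)^c\cup\{0,e_1\}$ satisfies the hypothesis. The inequality is therefore sharp, and (i) gives the last assertion of Theorem~\ref{thm:constant}.

\begin{proof}
\emph{Step 1: a potential.} Assume $|V|<\infty$. For $z\in F$, let $u(z)$ be the infimum of $\sum|z_{i+1}-z_i|^p$ over sequences in $F$ from $a$ to $z$, truncated at $1$. Then $u(a)=0$, $u(b)=1$, and
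\[
|u(z)-u(z')|\le\min\{1,|z-z'|^p\}\le|z-z'|\qquad(z,z'\in F).
\]
Extend $u$ to a $1$--Lipschitz function $\R^d\to[0,1]$. Since $p>1$, we have $\nabla u=0$ at every density point of $F$ where $u$ is differentiable. Hence $\nabla u\in L^1$. By the Sobolev inequality, $u-u_\infty\in L^{d/(d-1)}$ for some constant $u_\infty\in[0,1]$. Uniform continuity then gives $u\to u_\infty$ at infinity.

Call the components $I$ of $V$ on a segment or ray its \emph{gaps}. The derivative of $u$ along a line vanishes a.e.\ on $F$. So on a segment with ends $z,z'\in F$,
\begin{equation}\label{eq:gaps}
|u(z)-u(z')|\le\sum_I|I|^p .
\end{equation}
Consequently
\begin{equation}\label{eq:rays}
\sum_I|I|^p\ge u_\infty\ \text{ on rays from }a,\qquad \sum_I|I|^p\ge1-u_\infty\ \text{ on rays from }b .
\end{equation}

\emph{Step 2: the shape of two balls.} Let $r,s>0$ with $r^p+s^p=1$. The spheres $\partial B(a,r)$ and $\partial B(b,s)$ meet in a set $\Sigma$, whose hyperplane separates $a$ from $b$. Let $\Gamma$ be the interior of the convex hull of $\Sigma\cup\{a,b\}$. The strictly convex function $|z-a|^p+|z-b|^p$ equals $1$ on $\Sigma\cup\{a,b\}$ and is at least $1$ on $F$. Therefore $\Gamma\subset V$.

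Let $\alpha$ be the angle at $a$ between $b$ and a point of $\Sigma$. Let $C_a$ be the union of the rays from $a$ making an angle greater than $\alpha$ with $b-a$, and set $S_a=C_a\cap B(a,r)$. Define $C_b$ and $S_b$ symmetrically. Then $\Gamma$ is disjoint from $C_a\cup C_b$, and up to null sets
\begin{equation}\label{eq:decomp}
B(a,r)\cup B(b,s)=\Gamma\sqcup S_a\sqcup S_b .
\end{equation}

\emph{Step 3: the case $p\le d$.} Take $r=s=2^{-1/p}$. Follow a ray of $C_a$ until it meets the bisecting hyperplane of $a$ and $b$, at a distance $R\in(r,\infty]$. Do the same with its mirror image from $b$. Let $V_1,V_2\subset(0,R)$ be the sets of distances at which these two rays lie in $V$. We claim that
\begin{equation}\label{eq:broken}
\int_{V_1}\mathrm d(t^p)+\int_{V_2}\mathrm d(t^p)\ge1 .
\end{equation}
Every gap satisfies $|I|^p\le\int_I\mathrm d(t^p)$, so for $R=\infty$ this follows from \eqref{eq:rays}.

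If $R<\infty$, let $q$ be the common end of the two segments. Let $z_1=q+\beta_1(a-q)$ and $z_2=q+\beta_2(b-q)$ be the points of $F$ closest to $q$ on them. Then
\[
|z_1-z_2|^p\le R^p(\beta_1+\beta_2)\le\sum_{i=1}^2\big(R^p-(1-\beta_i)^pR^p\big).
\]
Indeed, by convexity it suffices to check the first inequality for $\beta_1,\beta_2\in\{0,1\}$, where it follows from $2R^p\ge1$. The right side is the contribution to \eqref{eq:broken} of the segments from $z_1$ and $z_2$ to $q$. Now apply \eqref{eq:gaps} to $[a,z_1]$ and $[z_2,b]$, and use $u(b)-u(a)=1$. This gives \eqref{eq:broken}.

Since $d\ge p$, we have $\int_{V_i}\mathrm d(t^d)\ge(\int_{V_i}\mathrm d(t^p))^{d/p}$. By convexity, the sum over $i=1,2$ is at least $2r^d$. Integrating over directions gives $|V\setminus\Gamma|\ge|S_a|+|S_b|$. With \eqref{eq:decomp}, this proves (i).

\emph{Step 4: the case $p>d$.} Take $r^p=u_\infty$ and $s^p=1-u_\infty$. If $u_\infty=1$, then by \eqref{eq:rays} each ray from $a$ spends length at least $1$ in $V$. Thus $|V|\ge\omega$, and equality forces the open set $V$ to lie in $B(a,1)$. The case $u_\infty=0$ is symmetric.

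Now let $r,s>0$. Since $p>2$, we have $r^2+s^2\ge1$, that is, $r\ge\cos\alpha$. For $z\in C_a$ with $t=|z-a|\ge r$ it follows that
\[
|z-b|^2\ge t^2+1-2t\cos\alpha\ge r^2+1-2r\cos\alpha=s^2 .
\]
So $C_a\setminus S_a$ misses $S_b$, and likewise $C_b\setminus S_b$ misses $S_a$. Define $w_a$ to be $1$ on $S_a$, $1/2$ on $C_a\setminus S_a$ and $0$ elsewhere, and define $w_b$ similarly. Then $\mathbf 1_\Gamma+w_a+w_b\le1$ a.e.

On a ray of $C_a$, an interval $(x,x+g)$ with $g\le r$ satisfies
\[
\int_x^{x+g}w_a\,\mathrm d(t^d)\ge g^d .
\]
For $x\ge g$ the integral is at least $(2^d-1)g^d/2$. For $x<g$ it is at least $g^d-x^d+\frac12((x+g)^d-g^d)$, and $(x+g)^d-g^d\ge(2^d-1)x^d$. Both bounds suffice because $d\ge2$.

By \eqref{eq:rays} and $p>d$, we have $\sum_I\min\{|I|,r\}^d\ge r^d$ on each such ray. Integrating over directions gives $\int_Vw_a\ge|S_a|$, and similarly $\int_Vw_b\ge|S_b|$. Hence $|V|\ge|U(r,s)|\ge\omega v_p$. For $p>p_c$, Lemma~\ref{lem:pc} gives $|V|>\omega$ in this case, which proves (ii).
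\end{proof}

We now transfer this inequality to tours. Divide $D$ into congruent cubes, called \emph{cells}, and lift the grid to $\R^d$. A cell is \emph{full} if its image contains at least $K$ sample points, and \emph{sparse} otherwise. For a lifted edge $ab$ of $\tau$ of length $\ell$, let $\mathcal V_\delta$ be the total volume of the sparse cells meeting $B(a,\ell/\delta)$.

\begin{lemma}[Edge-to-volume control]\label{lem:volume}
For every $\eta>0$ there is $\delta>0$ such that the following hold whenever the cells have diameter at most $\delta\ell$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\mathcal V_\delta\ge(v_p-\eta)\omega\ell^d$.
\item If $p>p_c$ and $\mathcal V_\delta\le(1+\delta)\omega\ell^d$, then for some $o\in\{a,b\}$, every $z$ with $\ell\le|z-o|\le10\ell$ is $\eta\ell$--supported.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (i) or (ii) fails along a sequence of configurations with $\delta_k\to0$. Normalise so that $a=0$ and $b=e_1$. Let $F_k$ be the union of the closed full cells. The volume bound makes $F_k$ meet a fixed ball. Along a subsequence, $\operatorname{dist}(\cdot,F_k)$ therefore converges locally uniformly to $\operatorname{dist}(\cdot,F)$ for some closed set $F$.

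By Fatou's lemma, $|F^c|\le\liminf\mathcal V_{\delta_k}$. On each compact set, the points of $F$ are $\sigma_k$--supported with $\sigma_k\to0$. Apply Lemma~\ref{lem:chain} to $\tau$ with the edge $ab$ removed, a path of gain $1$. In the limit, $F\cup\{a,b\}$ satisfies the hypothesis of Proposition~\ref{prop:iso}.

In case (i) this contradicts $|F^c|\le(v_p-\eta)\omega$. In case (ii), it shows that $F$ contains $\{1\le|z-o|\le10\}$ for some $o\in\{a,b\}$, again a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constant}}

\begin{proof}
Put $\lambda=(\log n)^{1/d}$.

\emph{Upper bound.} Fix $\eta,A>0$ and a grid of side comparable to $\lambda$. We claim that whp
\begin{equation}\label{eq:sparse}
\text{the sparse cells meeting any ball of radius $A\lambda$ have volume at most }(1+\eta)\gamma\log n .
\end{equation}
Such a ball meets boundedly many cells. A set of boundedly many cells in $D$, of total volume $w$, is entirely sparse with probability at most $(\log n)^Ce^{-w}$. On the torus there are $O(n)$ relevant sets, which proves the claim.

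For the cube, suppose the ball meets $j$ reflecting hyperplanes. Then each cell of $D$ has at most $2^j$ lifts meeting the ball, and there are $O(n^{1-j/d})$ relevant sets. The failure probability is at most
\[
(\log n)^C\sum_{j=0}^d n^{1-j/d-2^{-j}(1+\eta)\gamma}.
\]
This tends to zero because $\gamma=\max_j2^j(1-j/d)$.

If the side of the cells is a large enough multiple of $\lambda$, then whp all cells are full. Lemma~\ref{lem:volume}(i) thus gives $L_n\lesssim\lambda$ whp. Now apply the same lemma to edges of length comparable to $\lambda$, using a grid whose side is a small multiple of $\lambda$. By \eqref{eq:sparse}, whp
\[
(v_p-\eta)\omega L_n^d\le(1+\eta)\gamma\log n .
\]

\emph{Lower bound.} Choose $r,s\in(0,1)$ with $r^p+s^p>1$ and $|U(r,s)|\le(v_p+\eta)\omega$. Define $\ell$ by $(v_p+\eta)\omega\ell^d=(1-\eta)\gamma\log n$. Let $U=B(a_0,r\ell)\cup B(b_0,s\ell)$ with $|a_0-b_0|=\ell$. In the cube, place $a_0,b_0$ on a one-dimensional face, far from the corners. Then $|\pi U|$ is at most $(1-\eta)\log n$ on the torus, and at most $(1-\eta)d^{-1}\log n$ in the cube.

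Take a grid of side about $\sqrt\lambda$, and consider the following event:
\begin{itemize}[leftmargin=2.5em]
\item $\pi U$ contains exactly two sample points $a,b$, within distance $1$ of $a_0,b_0$ respectively;
\item every cell in $B(a_0,10\ell)\setminus U$ is full.
\end{itemize}
For a Poisson process of unit intensity, this event has probability $\gtrsim e^{-|\pi U|}$. There is room for $n^{1-o(1)}$ independent trials on the torus, and for $n^{1/d-o(1)}$ in the cube. So all trials fail with probability at most $\exp(-n^c)$. Conditioning on having $n$ points multiplies this by $O(\sqrt n)$. Hence some trial succeeds whp.

On this event, suppose that $L_n<\ell-2$. Then $ab$ is not an edge of $\tau$, so the successors $a^+,b^+$ lie outside $\pi U$. Delete $aa^+$ and $bb^+$ and insert $ab$. The result is a Hamiltonian path from $a^+$ to $b^+$ with gain at least
\[
(r\ell-1)^p+(s\ell-1)^p-(\ell+2)^p\gtrsim\ell^p .
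\]
The set $U$ is star-shaped about a point common to its two balls. Lifts of $a^+,b^+$ can therefore be joined by a curve of length $O(\ell)$ in $B(a_0,9\ell)\setminus U$. All its points are $o(\ell)$--supported, because $U(r,s)^c$ is the closure of its interior. Lemma~\ref{lem:chain} bounds the gain by $o(\ell^p)$, a contradiction. So $L_n\ge\ell-2$ whp, and the first limit follows on letting $\eta\to0$.

Finally, the same construction with one ball and one point gives $\omega M_n^d\ge(\gamma-o(1))\log n$ in probability. Also $H_n$ is at most the longest edge of an optimal tour for any exponent above $p_c$. Thus $\omega H_n^d/\log n\to\gamma$, and the second limit follows.
\end{proof}

\section{The limit law on the torus}\label{sec:law}

\begin{theorem}[\textsc{Limit law and exact bottleneck optimality}]\label{thm:law}
Let $D$ be the unit torus, $d\ge2$ and $p>\max\{p_c,d+1\}$. With $\Theta_p$ as in \eqref{eq:theta}, for every $x\in\R$,
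\[
\PP\big(n\omega L_n^d-\log n-\log\log n\le x\big)\to\exp(-\Theta_pe^{-x}),
\qquad \PP(L_n=H_n)\to\frac1{\Theta_p}.
\]
\end{theorem}

For $d=2$ the hypothesis holds at $p=4$, and $\Theta_4=2\int_0^1(1+m+m^2)^{-1}\,\mathrm dm=2\pi/(3\sqrt3)$.

We return to the torus of volume $n$ and define $t_x$ by $\omega t_x^d=\log n+\log\log n+x$. We work in Euclidean coordinates centred at a sample point $a=0$.

On a set of volume $O(\log n)$, the law of the other $n-1$ points has bounded density with respect to the unit Poisson process. Upper bounds on expected numbers of local configurations may therefore be computed for the Poisson process. We do this with the multivariate Mecke formula \cite[Theorem~4.4]{LP}: the expected sum over distinct $k$--tuples of points is the integral over their locations of the expectation with those $k$ points added.

\subsection{The volume forced by one rotation}
For $y,z\in B(0,\rho)$ set
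\[
R_\rho(y,z)=\big(\rho^p-|z|^p+|z-y|^p\big)^{1/p},\qquad
W_\rho(y,z)=\big|B(y,R_\rho(y,z))\setminus B(0,\rho)\big| .
\]
Note that $\rho-|y|\le R_\rho(y,z)\le3\rho$, the first inequality being part (a) below. Let $\varphi(\xi)=((1-\xi)^{1-p}-1)^{-1}$, so that $d\int_0^1\xi^{d-1}\varphi(\xi)\,\mathrm d\xi=\Theta_p-1$.

\begin{lemma}\label{lem:kernel}
Let $y,z\in B(0,\rho)$ with $y\ne0$, and let $R=R_\rho(y,z)$.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item We have $|y|+R-\rho\ge|y|(\rho-|z|)/(2\rho)$. The set $B(y,R)\setminus B(0,\rho)$ contains a ball of diameter $|y|+R-\rho$.
\item If $|z|\le\rho/2$, then $R\ge\rho-\frac34|y|$. Also $|B(y,\rho-\frac34|y|)\setminus B(0,\rho)|\gtrsim\rho^{d-1}|y|$.
\item For all $w>0$, $|\{z\in B(0,\rho):W_\rho(y,z)\le w\}|\lesssim w\rho/|y|$.
\item If $w$ and $\xi=|y|/\rho$ are fixed and $\rho\to\infty$, the measure in (c) tends to $w\varphi(\xi)$.
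\end{enumerate}
\end{lemma}

\begin{proof}
Scale to $\rho=1$ and $y=\xi e_1$. Suppose that $z=(1-h)\theta$, with $|\theta|=1$, satisfies $R_1(y,z)\le R'<1$. Put $\kappa=1-|z|^p$. Then
\[
R'-|z-y|\ge\frac1p\int_0^\kappa(R'^p-v)^{1/p-1}\mathrm dv
\ge\frac{R'^{1-p}}p\int_0^\kappa(1-v)^{1/p-1}\mathrm dv=R'^{1-p}h .
\]
Therefore
\begin{equation}\label{eq:segment}
\text{the radial segment from $z$ to }\big(1+(R'^{1-p}-1)h\big)\theta\text{ lies in }\overline{B(y,R')} .
\end{equation}

(a) The inequality is clear if $R\ge1-\xi/2$. Otherwise \eqref{eq:segment} gives $\xi+R-1\ge(R^{1-p}-1)h\ge\xi h/2$, since $p\ge2$. The required ball has the segment from $e_1$ to $(\xi+R)e_1$ as a diameter.

(b) The first claim follows from (a). For the second, $B(y,1-\frac34\xi)$ contains every point $\mu\theta$ with $1<\mu<1+\xi/8$ and $|\theta-e_1|<1/8$.

(c) Choose $R'>1-\xi$ with $|B(y,R')\setminus B(0,1)|=w$. The set in question is $Z=\{z:R_1(y,z)\le R'\}$. If $R'<1-\frac34\xi$, integrating \eqref{eq:segment} over $\theta$ gives $|Z|\le w/(R'^{1-p}-1)\lesssim w/\xi$. Otherwise $w\gtrsim\xi$ by (b), and $|Z|\le\omega\lesssim w/\xi$.

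(d) After scaling, $w\to0$ and $R'\downarrow m=1-\xi$. The set $B(y,R')\setminus B(0,1)$ shrinks to $e_1$, and by \eqref{eq:segment} so does $Z$. The functions $R_1(y,\cdot)^p$ and $|\cdot-y|^p$ agree on the unit sphere. Their radial derivatives at $e_1$ are $-p(1-m^{p-1})$ and $pm^{p-1}$. Along each ray that meets them, the lengths of the two sets thus have ratio $m^{p-1}/(1-m^{p-1})+o(1)=\varphi(\xi)+o(1)$, uniformly.
\end{proof}

Call $(y,z)$ \emph{$\eta$--typical} if $\eta\le|y|/\rho\le1-\eta$ and $W_\rho(y,z)\le1/\eta$. Since $d\ge2$, part (c) gives, for fixed $c>0$ and uniformly in $\rho$,
\begin{equation}\label{eq:typ}
\int e^{-cW_\rho}\,\mathrm dz\lesssim\frac\rho{|y|},\qquad
\iint e^{-cW_\rho}\,\mathrm dz\,\mathrm dy\lesssim\rho^d,\qquad
\iint_{\text{not $\eta$--typical}}e^{-cW_\rho}\,\mathrm dz\,\mathrm dy\le o_\eta(1)\rho^d .
\end{equation}
Here $o_\eta(1)\to0$ as $\eta\to0$. For an $\eta$--typical pair, (a) gives
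\begin{equation}\label{eq:shallow}
\rho-|z|=O_\eta(1),\qquad |y|+R_\rho(y,z)-\rho=O_\eta(1).
\end{equation}
In particular, as $\rho\to\infty$ we have $|y|<|z|$, and the ball $B(y,R_\rho+O(1))$ covers a vanishing fraction of any sphere $\partial B(0,\rho+O(1))$. Part (d) and dominated convergence give
\begin{equation}\label{eq:main-int}
\iint_{|y|<|z|<\rho}e^{-W_\rho(y,z)}\,\mathrm dz\,\mathrm dy\sim(\Theta_p-1)\,\omega\rho^d .
\end{equation}

\subsection{Identification of the longest edge}
Let $y,z,b$ be the first, second and third nearest neighbours of a sample point $a=0$. Call $a$ \emph{blocked} if $B(y,R_{|b|}(y,z))$ contains no sample point other than $a,y,z$. Let $M_n'$ be the largest third-neighbour distance of a blocked point, or zero if there is none.

\begin{proposition}\label{prop:identify}
Fix $x\in\R$ and put $t=t_x$. Whp, $\max\{L_n,t\}=\max\{M_n,M_n',t\}$.
\end{proposition}

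\begin{proof}
By Theorem~\ref{thm:constant} we may assume $L_n\le2t$. Let $\epsilon>0$ be a small constant, put $\sigma_0=\log t$, and consider the scales $\sigma=2^m\sigma_0\le\epsilon t$, $m\ge0$.

For $\ell\in(t,2t]$, call $(a,\ell)$ \emph{$\sigma$--regular} if every point of $\{\ell\le|z-a|\le10\ell\}$ is $\sigma$--supported. By Lemma~\ref{lem:volume}(ii) and \eqref{eq:sparse}, whp every edge of length $\ell>t$ has an end $a$ such that $(a,\ell)$ is $\sigma$--regular at one of our scales.

For a $\sigma$--regular pair with $a=0$, Lemma~\ref{lem:chain} gives a constant $C_0=C_0(d,p)$ with the following property. If $P$ omits at most five edges of $\tau$ and has both ends in $\{\ell-13\sigma\le|z|\le10\ell\}$, then
\begin{equation}\label{eq:close}
G(P)<E:=C_0\,\ell\sigma^{p-1}.
\end{equation}
Define $\rho$ by $\rho^p=\ell^p-E$. For small $\epsilon$,
\begin{equation}\label{eq:rho}
\ell-\rho\le E\ell^{1-p}\le\sigma,\qquad
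\ell^d-\rho^d\le E\ell^{d-p}=C_0\sigma^d(\sigma/\ell)^{p-d-1}.
\end{equation}
Call a point \emph{deep} if its norm is less than $\rho-12\sigma$. Then \eqref{eq:close} applies whenever both ends lie in $B(0,10\ell)$ and neither is deep.

\medskip
\emph{Step 1: the tour near a long edge.} Let $ab$ be an edge of length $\ell>t$ such that $(a,\ell)$ is $\sigma$--regular. Removing it leaves a path $(y_0=a,y_1,\dots,y_{n-1}=b)$ of gain $\ell^p$. Suppose that $y_{i+1}\in B(0,\rho)$. By \eqref{eq:rot}, rotating at $y_{i+1}$ gives a path $P_i$ from $y_i$ to $b$ with
\[
G(P_i)=\ell^p-|y_{i+1}|^p+|y_{i+1}-y_i|^p>E .
\]
By \eqref{eq:close}, $y_i$ is deep. Hence the sample points in $B(0,\rho)$ form an initial segment $y_0,\dots,y_k$, and all of them except possibly $y_k$ are deep.

For $1\le i<k$ put $B_i=B(y_i,R_\rho(y_i,y_{i+1}))$, and note that $G(P_i)=R_\rho(y_i,y_{i+1})^p+E$. If $y_m\in B_i$ with $m>k$, rotating $P_i$ at $y_m$ gives a path from $y_{m-1}$ to $b$ with gain above $E$. So $y_{m-1}$ is deep. We conclude that
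\begin{equation}\label{eq:void}
B_i\setminus B(0,\rho)\text{ contains at most one sample point, and none if $y_k$ is not deep.}
\end{equation}
By regularity, this set contains no ball of diameter $3\sigma$. Lemma~\ref{lem:kernel}(a) now gives
\begin{equation}\label{eq:product}
|y_i|\,(\rho-|y_{i+1}|)\le6\sigma\rho\qquad(1\le i<k).
\end{equation}

Let $j\le k+1$ be the first index with $|y_j|>\rho/2$. Then $k\le j+1$, since otherwise $y_{j+1}$ would be deep and \eqref{eq:product} would fail at $i=j$. Split $y_1,\dots,y_k$ into two parts, either of which may be empty.
\begin{itemize}[leftmargin=2.5em]
\item The \emph{cluster} is the unordered set $\{y_i:1\le i\le j-2\}$. By \eqref{eq:product} it lies within distance $12\sigma$ of $0$. If $y$ is its point of largest norm, then $B(y,\rho-\frac34|y|)\setminus B(0,\rho)$ contains at most one sample point, by Lemma~\ref{lem:kernel}(b) and \eqref{eq:void}.
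\item The \emph{tail} is the sequence of the remaining points, of which there are at most three. Each consecutive pair satisfies \eqref{eq:void}. If there are three, the middle one is deep and has norm greater than $\rho/2$.
\end{itemize}
Call a choice of $a$, $b$, cluster and tail a \emph{witness} if $t<|b|\le2t$, the listed properties hold, and $B(0,\rho)$ contains no other sample point. This notion is local and makes no reference to $\tau$.

\medskip
\emph{Step 2: counting witnesses.} A witness specifies at most three regions outside $B(0,\rho)$, each containing at most one sample point. Let $W$ be the sum of their volumes. Considering the largest region shows that this has Poisson probability $\lesssim e^{-cW}$. By the Mecke formula, the expected number of witnesses is
\begin{equation}\label{eq:count}
\lesssim n\int_{t<|b|\le2t}e^{-\omega\rho^d}\,J_{\rm cl}\,J_{\rm tail}\,\mathrm db .
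\end{equation}
Here $J_{\rm cl}$ and $J_{\rm tail}$ are the integrals of the corresponding factors of $e^{-cW}$ over all clusters and all tails.

To bound $J_{\rm cl}$, fix the cluster point $y$ of largest norm. The sum over unordered sets of further points in $B(0,|y|)$ contributes $e^{\omega|y|^d}$. So for small $\epsilon$,
\[
J_{\rm cl}\le1+\int_{|y|\le12\sigma}\exp\big(\omega|y|^d-c\rho^{d-1}|y|\big)\,\mathrm dy=1+O(\rho^{-d(d-1)}),
\]
where the term $1$ comes from the empty cluster.

By \eqref{eq:typ}, tails of length at most two contribute $O(\rho^d)$ to $J_{\rm tail}$. By \eqref{eq:typ} and \eqref{eq:shallow}, tails of length two with a deep second point contribute $o(\rho^d)$, because $\sigma\ge\sigma_0\to\infty$. The same holds for tails of length three, since the integral over the third point is $O(1)$. Finally,
\[
n\int_{|b|>t}e^{-\omega|b|^d}\,\mathrm db=ne^{-\omega t^d}=O(t^{-d}).
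\]

For each long edge take the least regular scale $\sigma$, and suppose first that $\sigma>\sigma_0$. Then $(a,\ell)$ is not $\sigma/2$--regular. Hence one of $O(t^d)$ fixed balls of radius $\sigma/8$, all outside $B(0,\ell)$, contains fewer than $K$ points. This has Poisson probability $\lesssim t^de^{-c\sigma^d}$. Bound the probability of an intersection by the geometric mean of the two probabilities. This only changes $c$ in $J_{\rm cl}$ and $J_{\rm tail}$. By \eqref{eq:rho} and \eqref{eq:count}, the expected number of such witnesses is
\[
\lesssim t^d\exp\big(\omega C_0\epsilon^{p-d-1}\sigma^d-c\sigma^d\big).
\]
Since $p>d+1$, we may fix $\epsilon$ so small that the sum over $\sigma>\sigma_0=\log t$ tends to zero.

From now on $\sigma=\sigma_0$, so that
\begin{equation}\label{eq:small}
E\ell^{d-p}=o(1).
\end{equation}
The expected number of witnesses is then $O(1)$. The following kinds each have expected number $o(1)$:
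\begin{itemize}[leftmargin=2.5em]
\item those with a nonempty cluster;
\item those with a tail of length three, or of length two with a deep second point;
\item those with a further sample point in $B(0,\ell)\setminus B(0,\rho)$, a shell of volume $o(1)$.
\end{itemize}

Suppose that $\ell=L_n>\max\{M_n,t\}$. Then $B(0,\ell)$ contains at least two sample points besides $a$. Outside an event of probability $o(1)$, it therefore contains exactly two: a deep point $y=y_1$ and a point $z=y_2$ that is not deep. Thus $y,z,b$ are the three nearest neighbours of $a$, in that order. By \eqref{eq:void}, $B(y,R_\rho(y,z))$ contains no sample point other than $a,y,z$.

By \eqref{eq:typ}, we may assume that $(y,z)$ is $\eta$--typical, at a cost $o_\eta(1)$ in probability. We have $R_\ell^p-R_\rho^p=E$ and $R_\rho\ge\eta\rho$. So $B(y,R_\ell)\setminus B(y,R_\rho)$ has volume $o(1)$ by \eqref{eq:small}. By \eqref{eq:shallow}, it contains $b$ only for a vanishing fraction of the directions of $b$. The expected number of these witnesses for which $a$ is not blocked is therefore $o(1)$. Letting $\eta\to0$, we obtain $L_n\le\max\{M_n,M_n',t\}$ whp.

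\medskip
\emph{Step 3: a blocked point forces a long edge.} Since $L_n\ge M_n$, it remains to consider blocked points $a=0$ with neighbours $y,z,b$ and $\ell=|b|>t$. Whp no point has third-neighbour distance above $2t$. By the Mecke formula and \eqref{eq:typ}, the expected number of the remaining blocked points is $O(1)$. After discarding an expected number $o_\eta(1)+o(1)$ of them, we may assume the following.
\begin{itemize}[leftmargin=2.5em]
\item The pair $(y,z)$ is $\eta$--typical in $B(0,\ell)$, by \eqref{eq:typ}. In particular $|z|\ge\ell-\sigma_0$.
\item The ball $B(y,R_+)$, where $R_+^p=R_\ell(y,z)^p+E$, contains no sample point other than $a,y,z$. This follows from \eqref{eq:small} and \eqref{eq:shallow}, as in Step 2.
\item The pair $(a,\ell)$ is $\sigma_0$--regular. Indeed, only a volume $O_\eta(1)$ outside $B(0,\ell)$ is required to be empty, and $t^de^{-c\sigma_0^d}\to0$.
\end{itemize}

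Suppose that both edges of $\tau$ at $a$ are shorter than $\ell$. Then they are $ay$ and $az$. The other tour neighbour $y_*$ of $y$ is not $z$, because $n>3$. Hence $|y-y_*|\ge R_+$. Delete $az$ and $yy_*$ and insert $yz$. This gives a Hamiltonian path $(a,y,z,\dots,y_*)$ with gain
\[
|z|^p+|y-y_*|^p-|y-z|^p\ge\ell^p+E .
\]
Rotate it at $b$. The new path has gain at least $E$. One of its ends is $y_*\notin B(0,\ell)$. The other is the former predecessor of $b$, which is $z$ or lies outside $B(0,\ell)$. Both ends lie in $B(0,10\ell)$, so this contradicts \eqref{eq:close}. Thus $L_n\ge\ell$. Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}

\begin{proof}
We first show that, for $x,x'\in\R$,
\begin{equation}\label{eq:joint}
\PP(M_n\le t_x,\ M_n'\le t_{x'})\to\exp\big(-e^{-x}-(\Theta_p-1)e^{-x'}\big).
\end{equation}
Put $t=\min\{t_x,t_{x'}\}$. Call a point \emph{marked} if its third-neighbour distance is at most $2t$ and at least one of the following holds:
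\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
\item its second-neighbour distance exceeds $t_x$;
\item it is blocked and its third-neighbour distance exceeds $t_{x'}$.
\end{enumerate}
The restriction to $2t$ removes an expected number $o(1)$ of points. It makes the mark of $a$ depend only on the sample in $B(a,8t)$. We work first with the Poisson process.

\emph{The mean.} The expected number of points satisfying (I) is $n(1+\omega t_x^d)e^{-\omega t_x^d}\to e^{-x}$. For (II), the Mecke formula gives
\[
n\int_{t_{x'}<|b|\le2t}e^{-\omega|b|^d}\iint_{|y|<|z|<|b|}e^{-W_{|b|}(y,z)}\,
\mathbf 1_{\{b\notin B(y,R_{|b|}(y,z))\}}\,\mathrm dz\,\mathrm dy\,\mathrm db .
\]
Average over the direction of $b$. By \eqref{eq:typ} and \eqref{eq:shallow}, the indicator does not affect the limit. By \eqref{eq:main-int}, that limit is $(\Theta_p-1)e^{-x'}$.

Points satisfying both conditions have expected number $o(1)$. Indeed, given the second neighbour $z$, the first neighbour $y$ is uniform in $B(0,|z|)$. Being blocked requires that $B(y,|z-y|)\setminus B(0,|z|)$ be empty. The volume of this set is $|z|^d$ times an a.s.\ positive variable with a fixed law, so it tends to infinity in probability.

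\emph{Close pairs.} A marked point has at most two other points within distance $t$. Let $a,a'$ be marked with $|a-a'|<t$. Each of $B(a,t)$ and $B(a',t)\setminus B(a,t)$ contains at most one further point, and the second set has volume $\gtrsim t^{d-1}|a-a'|$. The expected number of such pairs is
\[
\lesssim nt^de^{-\omega t^d}\int_{\R^d}e^{-ct^{d-1}|u|}\,\mathrm du=o(1).
\]
For $t\le|a-a'|\le20t$, the union of the two balls has volume at least $(1+c)\omega t^d$. These pairs also have expected number $o(1)$.

\emph{Poisson approximation.} We use \cite[Theorem~1]{AGG} in the following form. Suppose each indicator $I_i$ is independent of the family of those outside a neighbourhood $N_i\ni i$. Then
\[
\Big|\PP\Big(\sum_iI_i=0\Big)-e^{-\sum_i\mathbb EI_i}\Big|
\le\sum_i\sum_{j\in N_i}\mathbb EI_i\,\mathbb EI_j+\sum_i\sum_{j\in N_i\setminus\{i\}}\mathbb E[I_iI_j].
\]
Divide the torus into congruent cubes of side about $1$. Let $I_i$ indicate a marked point in the $i$th cube, and let $N_i$ consist of the cubes within distance $17t$. The first sum is $O(t^d/n)$. By the bound on close pairs, the second is $o(1)$, and $\sum_i\mathbb EI_i$ differs from the mean number of marked points by $o(1)$. This proves \eqref{eq:joint} for the Poisson process.

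To return to $n$ points, take both samples from one i.i.d.\ sequence. Whp their sizes differ by at most $n^{2/3}$. A first moment bound shows that whp each has at most $(\log n)^C$ marked points. Also, whp every ball of radius $8t$ contains $O(\log n)$ points. Given the smaller sample, the additional points are uniform. Given the larger one, they form a uniformly chosen subset. So whp none of them is within $8t$ of a marked point of either sample. The two marked sets then coincide, which proves \eqref{eq:joint}.

\emph{Conclusion.} By \eqref{eq:joint}, the variables $\omega M_n^d$ and $\omega(M_n')^d$, centred by $\log n+\log\log n$, converge jointly to independent Gumbel variables with locations $0$ and $\log(\Theta_p-1)$. Letting $x\to-\infty$ in Proposition~\ref{prop:identify} shows that $L_n=\max\{M_n,M_n'\}$ whp. This gives the limit law of $L_n$, and also
\[
\PP(L_n=M_n)=\PP(M_n'\le M_n)+o(1)\to1/\Theta_p .
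\]
Finally, $M_n$ and $H_n$ do not depend on the exponent, and $M_n\le H_n\le L_n$ for every exponent. So $\liminf\PP(H_n=M_n)\ge1/\Theta_q$ for all large $q$. Since $\Theta_q\to1$ as $q\to\infty$, we have $H_n=M_n$ whp, which recovers the torus analogue of \cite{BBKMW}. Hence $\PP(L_n=H_n)\to1/\Theta_p$.
\end{proof}

\end{document}
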